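\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Minimax Representation Learning of Dynamic Networks\\ by Unconstrained Penalized Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study determines the accuracy of the penalized likelihood embedding of Wang, Cao and Pei, in which each node of a dynamic network has a smooth outgoing trajectory and a static receiving vector. Their theorem gives a root-$n$ rate, plus a penalty bias, for some local maximizer when the receiving vectors and the spline basis are held fixed. We prove finite-sample bounds for every global maximizer, with all components estimated jointly. With suitable tuning, the estimator attains the minimax risk up to a constant factor for every profile of $K$-means dispersion of the trajectories, and it adapts to this profile and to the smoothness. In particular, community structure can improve the rate by a polynomial factor. The estimator is not confined to a bounded set, and the bounds on link probabilities require no eigenvalue, balance or separation condition. The main tool is an envelope lemma for truncated low-rank matrices. It shows that the local entropy of a logistic low-rank model around a bounded truth has no logarithmic dependence on the size of the network, even though the fitted logits may be arbitrarily large.
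\end{abstract}

\section{Introduction}
\label{sec:introduction}

This work concerns the statistical accuracy of representation learning for dynamic networks. Contacts among animals and trade among countries are examples of directed relations that drift over time, and their participants often fall into groups with similar behavior. \citet{wcp} describe such data by a latent space model in the tradition of \citet{hoff}. The log-odds of a link from node $j$ to node $k$ at time $t$ is $\langle\alpha_j(t),\beta_k\rangle$, and the embeddings are fitted by a likelihood with ridge, roughness and $K$-means penalties. Their main theorem fixes the $\beta_k$ and the spline basis. It asserts that, with $n$ snapshots, some local maximizer estimates the spline coefficients of a node with error $O_p(n^{-1/2}+\xi_n)$, where $\xi_n$ is a bias due to the penalties. This leaves open the behavior of the joint estimator, the role of the number of nodes $M$, and whether clustering can reduce the error.

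Static logistic low-rank models have been studied extensively. The guarantees of \citet{davenport}, \citet{ma} and \citet{chen} restrict the fitted logits or embeddings to a bounded set, where the likelihood is strongly concave in the logits. Counting sign patterns avoids this restriction but introduces a logarithm of the matrix size \citep{srebro}. Row-wise bounds and inference for factor and multilayer models are available under conditions that identify the factors \citep{huanggu,liu,xie}. These are finer conclusions under stronger assumptions, and they involve neither smoothing nor clustering. A $K$-means penalty on the embeddings of a static directed network was used by \citet{zhang}.

For networks that change smoothly, \citet{macdonald} analyze gradient descent on spline coordinates under an identity link, and \citet{loyal} studies a variational P-spline method. \citet{tang} and \citet{jian} introduce related models and establish their identifiability. The closest minimax theory is that of \citet{pensky}, who treats dynamic block models and, within a logarithmic factor, dynamic graphons by penalized least squares. The division of a risk into approximation, labeling and estimation costs appears there and in \citet{gao}. None of these results applies to the estimator of \citet{wcp}.

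We show that this estimator, properly tuned, is minimax optimal. Suppose that the trajectories have $s$ derivatives and that, for each $L$, their mean squared distance to the best $L$ cluster centers is at most $\delta_L^2$. Then the minimax mean integrated squared error for the link probabilities is of order
\begin{equation}
\min_{1\le L\le M}\left\{\delta_L^2+\frac{\log(eL)}{nM}+\Big(\frac{L}{nM^2}\Big)^{\frac{2s}{2s+1}}\right\}+n^{-2s},
\label{eq:intro}
\end{equation}
and the penalized likelihood attains it without knowledge of $s$ or of the $\delta_L$.

The result improves on the earlier theorem in three ways. First, it holds for every global maximizer of the joint criterion, without an added constraint. To our knowledge, a bound of the optimal order with neither a constraint nor a condition on the strength of the factors is new even for a single static network. Second, the order is exact for all $n$ and $M$, and it quantifies the gain from clustering. Third, in the finite-dimensional setting with $M=o(n)$, the error of all $M$ trajectories together is $O_p(n^{-1/2})$, the order previously obtained for one of them.

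Section~\ref{sec:methods} specifies the model and the estimator. Section~\ref{sec:theory} contains the results and their proofs. Section~\ref{sec:discussion} discusses their scope.

\section{Method}
\label{sec:methods}

A directed network on $M\ge2$ nodes is observed through its adjacency matrices $A(t_1),\dots,A(t_n)$, with time rescaled to $[0,1]$. There are $N=nM^2$ binary observations. We write $|\cdot|$ for the Euclidean norm of a vector and $\|f\|_{\cF}^2=\int_0^1|f(t)|^2dt$. For an array $v=(v_{jk}(t_i))$, we write $\|v\|_2$ for the Euclidean norm of its $N$ entries.

\subsection{Model Specification}

The parameter $\theta=(\alpha,\beta)$ consists of functions $\alpha_j:[0,1]\to\mathbb R^R$ and vectors $\beta_k\in\mathbb R^R$. It determines the logits and link probabilities
\begin{equation}
\eta_{jk}(t)=\langle\alpha_j(t),\beta_k\rangle,\qquad p_{\theta,jk}(t)=\sigma(\eta_{jk}(t)),\qquad \sigma(y)=\frac{e^y}{1+e^y}.
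\label{eq:model}
\end{equation}
True values carry a superscript $0$. The loss covers unobserved as well as observed times:
\[
\ell(\hat p,p^0)=\frac1{M^2}\sum_{j,k}\int_0^1\{\hat p_{jk}(t)-p^0_{jk}(t)\}^2dt .
\]
Community structure is measured by the $K$-means cost
\[
\cK_L(\alpha)=\min_{\omega_1,\dots,\omega_L}\sum_{j=1}^M\min_{l\le L}\|\alpha_j-\omega_l\|_{\cF}^2 .
\]
Equivalently, $\cK_L(\alpha)$ is the least sum of squared deviations from group means over partitions into at most $L$ groups. The cost $\cK_L(\beta)$ is defined in the same way.

Fix $K>0$ and an integer $s\ge1$. A \emph{profile} is any sequence $\delta=(\delta_1\ge\dots\ge\delta_M=0)$. Let $\Theta(s,\delta)$ be the set of parameters whose trajectories lie in the Sobolev space $H^s$ and which satisfy
\begin{equation}
\max_j\big(\|\alpha_j\|_{\cF}+\|\alpha_j^{(s)}\|_{\cF}\big)\le K,\qquad \max_k|\beta_k|\le1,\qquad \cK_L(\alpha)\le M\delta_L^2\quad(1\le L\le M).
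\label{eq:class}
\end{equation}
The choice $\delta_1=\dots=\delta_{M-1}=K$ imposes no community structure. We put
\[
\rho_{L,s}=n^{-2s}+\frac{\log(eL)}{nM}+\Big(\frac LN\Big)^{\frac{2s}{2s+1}},\qquad r(s,\delta)=\min_{1\le L\le M}(\delta_L^2+\rho_{L,s}),
\]
so that $r(s,\delta)$ is the quantity in \eqref{eq:intro}.

\subsection{Model Estimation}

Let $\cS$ be the space of splines of order $m>s$ with simple knots and $Q$ knot intervals. Its dimension is $D=Q+m-1$. A \emph{spline parameter} is any $\theta$ with $\alpha_j\in\cS^R$ for all $j$. The estimator maximizes $\cL_\lambda=\cL-P_\lambda$ over all spline parameters, where
\begin{align*}
\cL(\theta)&=\sum_{i,j,k}\big\{A_{jk}(t_i)\eta_{jk}(t_i)-\log(1+e^{\eta_{jk}(t_i)})\big\},\\
P_\lambda(\theta)&=\lambda_{\alpha0}\cK_L(\alpha)+\lambda_{\alpha1}\sum_j\|\alpha_j\|_{\cF}^2+\lambda_{\alpha2}\sum_j\|\alpha_j^{(s)}\|_{\cF}^2+\lambda_{\beta0}\cK_{L_{\rm in}}(\beta)+\lambda_{\beta1}\sum_k|\beta_k|^2 .
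\end{align*}
For $s=2$ this is the criterion of \citet{wcp}. The tuning parameters are nonnegative, and $L_{\rm in}$ is arbitrary. A global maximizer exists whenever $\lambda_{\alpha1},\lambda_{\beta1}>0$.

The optimal rate will be obtained with $Q=\lfloor(n-1)/m\rfloor$ and any deterministic $\lambda=\lambda(L,s)$ such that
\begin{equation}
\lambda_{\alpha2}=\lambda_{\beta1}=nM\rho_{L,s},\qquad 0<\lambda_{\alpha1}\le nM\rho_{L,s},\qquad \lambda_{\beta0}\le nM\rho_{L,s},\qquad \lambda_{\alpha0}\ge nM(M/L)^3 .
\label{eq:tuning}
\end{equation}
To choose $L$ and $s$ from the data, we follow the model selection principle of \citet{bbm} and maximize
\begin{equation}
\cL_{\lambda(L,s)}(\theta)-C_0N\rho_{L,s}
\label{eq:select}
\end{equation}
jointly over $\theta$, $1\le L\le M$ and $1\le s<m$, where $C_0$ is a constant.

\section{Theoretical Properties}
\label{sec:theory}

We first bound the error for arbitrary tuning parameters. We then derive the optimal rate and its matching lower bound, and finally return to the embeddings. The following conditions are used throughout.

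\begin{itemize}
\item[(C1)] The true logits have the form \eqref{eq:model}, and $|\eta^0_{jk}(t)|\le B$ for all $j,k,t$, where $B\ge1$.
\item[(C2)] The array $A$ has mean $p^0$, and $\mathbb E\exp\langle v,A-p^0\rangle\le\exp(\kappa\|v\|_2^2)$ for every array $v$.
\item[(C3)] The observation times are $t_i=(i-1)/(n-1)$, the knots are equally spaced, and $1\le Q\le(n-1)/m$.
\end{itemize}

Condition (C1) concerns only the truth. It follows from \eqref{eq:class} by the Sobolev inequality. Independent links satisfy (C2) with $\kappa=1/8$, and (C2) also permits weak dependence between links. Constants $c,C>0$ may change from line to line. Until Theorem~\ref{thm:rate}, they depend only on $B$, $\kappa$ and $m$.

\begin{theorem}
\label{thm:general}
Assume (C1)--(C3) and let $x>0$. With probability at least $1-e^{-x}$, all spline parameters satisfy
\begin{equation}
\cL(\theta)-\cL(\theta^0)\le-\tfrac14\|p_\theta-p^0\|_2^2+C\{R\log(eR)MD+x\}.
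\label{eq:uniform}
\end{equation}
If $\theta^0$ is a spline parameter, then on this event, for every $\lambda$, every spline parameter $\hat\theta$ with $\cL_\lambda(\hat\theta)\ge\cL_\lambda(\theta^0)$ satisfies
\begin{equation}
\ell(p_{\hat\theta},p^0)\le C\left\{\frac{R\log(eR)D}{nM}+\frac{P_\lambda(\theta^0)+x}{nM^2}\right\}.
\label{eq:general}
\end{equation}
\end{theorem}

The proof follows the entropy method for penalized estimators \citep{vdg}, with local envelopes used as in \citet{gk}. Its new ingredient is Lemma~\ref{lem:envelope}, which draws on three known devices: bases of maximal volume \citep{gt}, repeated removal of small spanning sets \citep{vx}, and geometric grouping of monotone sequences \citep{birge}. A related structural result for truncated losses on a fixed linear subspace is due to \citet{cww}. Here both factors of the matrix vary.

We begin with three elementary facts. Write $[y]=\min(|y|,1)$, which is subadditive, and apply it to arrays entrywise. Let $\cN(\epsilon,\mathcal T)\ge1$ denote the covering number of $\mathcal T$ in $\|\cdot\|_2$.

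\emph{The link function.} By monotonicity of $\sigma$,
\begin{equation}
|\sigma(y)-\sigma(y')|\le[y-y']\ \text{ for all }y,y',\qquad [y-y']\le C|\sigma(y)-\sigma(y')|\ \text{ if }|y'|\le B .
\label{eq:link}
\end{equation}

\emph{Polynomials.} Divide $[0,1]$ into $q$ equal intervals, all half-open except the last. The numbers of observation times in these intervals differ by at most one. There is $\nu=\nu(m)\ge1$ such that, for each interval $I$ containing an observation time and each polynomial $f$ of degree less than $m$,
\begin{equation}
\max_{t_i\in I}f(t_i)^2\le\nu^2\operatorname*{ave}_{t_i\in I}f(t_i)^2,\qquad \max_{t_i\in I}[f(t_i)]^2\le\nu^2\operatorname*{ave}_{t_i\in I}[f(t_i)]^2 .
\label{eq:poly}
\end{equation}
If $I$ contains $k\ge m$ observation times, both maxima may be replaced by suprema over $I$. Indeed, the first inequality is trivial for $k<m$. For $k\ge m$, map the times affinely to $1/(k+1),\dots,k/(k+1)$, which sends $I$ into $[0,1]$. The root mean squares over these grids are norms on a fixed finite-dimensional space and converge to the $L^2$ norm. They are therefore uniformly equivalent to the supremum norm. The second inequality follows from the first and from $[f]^2\ge f^2/\max(1,\max f^2)$.

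Under (C3), each knot interval contains at least $m$ observation times. Hence, for $f\in\cS$,
\begin{equation}
\sum_if(t_i)^2\le Cn\|f\|_{\cF}^2,\qquad \int_0^1[f]^2\le\frac1Q\sum_I\sup_I[f]^2\le\frac Cn\sum_i[f(t_i)]^2 ,
\label{eq:spline}
\end{equation}
where $I$ runs over the knot intervals. The first bound uses $\sup_If^2\le CQ\int_If^2$.

\emph{Layers.} A finite list of vectors spanning a space of dimension at most $R'$ can be split into layers $S_1,S_2,\dots$ of $R'$ vectors each, the last possibly smaller, with the following property. If $g'\le g$, every vector in $S_g$ is a linear combination of those in $S_{g'}$ with coefficients in $[-1,1]$. To construct the next layer, choose among the remaining vectors a basis of their span of maximal volume, and fill up the layer with arbitrary remaining vectors. Cramer's rule gives the bound on the coefficients.

\begin{lemma}[Envelopes of truncated low-rank matrices]
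\label{lem:envelope}
Let $u>0$, and let $w_1,\dots,w_{M'}$ be positive weights with $\max_j w_j\le2M\min_j w_j$. There is a family of at most $e^{C(M'+M)}$ nonnegative $M'\times M$ matrices $F$, with $C$ absolute, each satisfying
\[
\sum_{j,k}w_jF_{jk}^2\le16R'^4u^2,
\]
such that every matrix $X$ of rank at most $R'$ with $\sum_{j,k}w_j[X_{jk}]^2\le u^2$ obeys $[X]\le F$ entrywise for some $F$ in the family.
\end{lemma}

\begin{proof}
Split the rows into at most $2+\log_2M$ fixed classes, each with weights in an interval $[w,2w)$. Given $X$, arrange its columns in layers $T_1,T_2,\dots$. Within each class, arrange the rows in layers $S_1,S_2,\dots$. The column layers are common to all classes. Give a row or column in layer $g$ the \emph{level} $\lfloor\log_2g\rfloor$. A \emph{block} is the product of the rows of one class and level with the columns of one level. Its \emph{energy} is the total weight of its entries times the maximum of $[X]^2$ on it.

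We first bound the total energy. Fix a class and put $e(g,h)=\sum_{(j,k)\in S_g\times T_h}[X_{jk}]^2$. Let $(j,k)\in S_g\times T_h$, $g'\le g$ and $h'\le h$. Expanding row $j$ in $S_{g'}$ and column $k$ in $T_{h'}$ gives $|X_{jk}|\le\sum_{S_{g'}\times T_{h'}}|X_{j'k'}|$. Subadditivity and the Cauchy--Schwarz inequality then give
\begin{equation}
[X_{jk}]^2\le R'^2e(g',h').
\label{eq:monotone}
\end{equation}
For $a\ge0$, let $I_a$ be the set of integers in $(2^{a-1},2^a]$. These sets are disjoint, and $|I_a|\ge2^{a-1}$. On the block with levels $(a,b)$, inequality \eqref{eq:monotone} holds for all $(g',h')\in I_a\times I_b$. Averaging over these pairs bounds $[X]^2$ on the block by $4R'^22^{-a-b}\sum_{I_a\times I_b}e(g',h')$. The block has at most $R'^22^{a+b}$ entries, each of weight less than $2w$. Its energy is thus at most $8R'^4w\sum_{I_a\times I_b}e(g',h')$. Summing over levels and classes shows that the total energy is at most $8R'^4u^2$.

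The number $J$ of blocks does not depend on $X$, and
\[
J\le(2+\log_2M)^2(1+\log_2M')\le C(M'+M).
\]
Round each energy up to an integer multiple of $8R'^4u^2/J$. On each block, let $F^2$ be the rounded energy divided by the weight of the block. Then $[X]\le F$, and $F$ has the required norm. The $J$ integers used have sum at most $2J$, so there are at most $\binom{3J}{J}\le2^{3J}$ choices for them.

It remains to count the assignments of levels. In a list of $k$ vectors, the top level $a^*$ is determined by $k$ and $R'$. If $a^*=0$, there is one assignment. Otherwise $k>R'$, and level $a^*-h$ contains at most $R'2^{a^*-h}\le2k\,2^{-h}$ vectors. The differences between $a^*$ and the $k$ levels therefore sum to at most $4k$. This leaves at most $\binom{5k}{k}\le2^{5k}$ assignments. Multiplying over the row classes and the columns gives at most $2^{5(M'+M)}$ assignments in all.
\end{proof}

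Let $z$ be a partition of the nodes into at most $L$ groups. Let $\cM(z,q)$ be the set of arrays $\langle\alpha_j(t_i),\beta_k\rangle$ in which $\alpha_j$ depends only on the group of $j$ and is a polynomial of degree less than $m$ on each of $q$ equal intervals. No bound is placed on $\alpha$ or $\beta$.

\begin{lemma}[Local entropy]
\label{lem:entropy}
Under (C1), for all $u>0$ and $0<\epsilon\le1$,
\[
\log\cN\big(\epsilon u,\{\sigma(\eta):\eta\in\cM(z,q),\ \|\sigma(\eta)-p^0\|_2\le u\}\big)\le CR(M+Lq)\log(eR/\epsilon).
\]
\end{lemma}

\begin{proof}
View arrays as matrices with rows $(j,i)$ and columns $k$. A \emph{cell} is a nonempty set of rows formed from one group and one interval. There are at most $Lq$ cells, and their sizes differ by a factor of at most $2M$. We may assume that the set to be covered is nonempty. Let $\sigma(\eta)$ be any of its members, so that $\|[\eta-\eta^0]\|_2\le Cu$ by \eqref{eq:link}.

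\emph{Step 1: a center inside the model.} On each cell, project each column of $\eta^0$ by least squares onto the polynomials in $t$ of degree less than $m$. Call the result $\eta^*$. The same linear map acts on all columns, so $\eta^*\in\cM(z,q)$.

Fix a cell and a column. There $\eta$ is a polynomial $f$. Put $\mu=\max|f|$ over the cell and $h=f-\eta^0$. If $\mu\le2\nu B$, then $|h|\le3\nu B$, so $h^2\le9\nu^2B^2[h]^2$. If $\mu>2\nu B$, then $|h|\le2\mu$, and by \eqref{eq:poly} the root mean square of $h$ is at least $\mu/\nu-B\ge\mu/(2\nu)$. In that case $\operatorname{ave}[h]^2\ge1/(16\nu^2)$, while the zero polynomial approximates $\eta^0$ with mean squared error at most $B^2$. In both cases the least squares error is at most $16\nu^2B^2\sum[h]^2$. Summing over cells and columns gives $\|\eta^*-\eta^0\|_2\le Cu$, and hence
\[
\|[\eta-\eta^*]\|_2\le Cu .
\]

\emph{Step 2: envelopes.} In each cell, take the first layer of the vectors $(1,t_i,\dots,t_i^{m-1})$. This selects at most $m$ rows, independently of $\eta$. The absolute value of a polynomial anywhere in the cell is at most the sum of its absolute values at these rows. Let $X$ consist of the selected rows of $\eta-\eta^*$, each weighted by the size of its cell. Then $X$ has at most $mLq$ rows and rank at most $2R$. By \eqref{eq:poly}, the weighted sum of $[X]^2$ is at most $Cu^2$.

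Apply Lemma~\ref{lem:envelope}, and extend each $F$ to a full array $\bar F$ by summing its selected rows within each cell. By \eqref{eq:link}, our set is a union of at most $e^{C(M+Lq)}$ subsets, on each of which
\[
|\sigma(\eta)-\sigma(\eta^*)|\le\bar F\quad\text{for a fixed array with }\|\bar F\|_2\le CR^2u .
\]

\emph{Step 3: covering each subset.} Each entry of $\eta$ is a polynomial of degree at most two in $d\le R(mLq+M)$ parameters. Any $v\ge d$ such polynomials have at most $(16ev/d)^d$ sign patterns \citep{warren,gj}, and this is less than $2^v$ for $v\ge9d$. Since $\sigma$ is increasing, the arrays $\sigma(\eta)-\sigma(\eta^*)$, regarded as functions of $(i,j,k)$, form a VC-subgraph class of index at most $9d$.

A VC-subgraph class of index $v$ with envelope $\bar F$ has $\cN(\epsilon'\|\bar F\|_2,\cdot)\le(C/\epsilon')^{2v}$ for $0<\epsilon'<1$, with $C$ absolute \citep[Theorem 2.6.7]{vw}. Apply this to each subset with $\epsilon'=\epsilon/(CR^2)$, and add the covering numbers.
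\end{proof}

\begin{lemma}
\label{lem:likelihood}
Assume (C1) and (C2). Let $\Pi\ge0$ be a deterministic function of the spline parameter, and put
\[
U(\theta)^2=\|p_\theta-p^0\|_2^2+\Pi(\theta),\qquad \cP(u)=\{p_\theta:U(\theta)\le u\}.
\]
Suppose that $V\ge1$ and
\begin{equation}
\int_0^1\sqrt{\log\cN(\epsilon u,\cP(u))}\,d\epsilon\le C'\sqrt V\,(u/\sqrt V)^{5/6}\qquad\text{for all }u\ge\sqrt V.
\label{eq:dudley}
\end{equation}
Then, with probability at least $1-e^{-x}$, all spline parameters satisfy
\[
\cL(\theta)-\Pi(\theta)-\cL(\theta^0)\le-\tfrac14\|p_\theta-p^0\|_2^2+C(V+x),
\]
where $C$ may also depend on $C'$.
\end{lemma}

\begin{proof}
The functions $\log p$ and $\log(1-p)$ have second derivative at most $-1$ on $(0,1)$. Define $Z=(A-p^0)/\{p^0(1-p^0)\}$ entrywise. Then
\begin{equation}
\cL(\theta)-\cL(\theta^0)\le\langle Z,p_\theta-p^0\rangle-\tfrac12\|p_\theta-p^0\|_2^2 .
\label{eq:concave}
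\end{equation}
By (C1) and (C2), the process $v\mapsto\langle Z,v\rangle$ has sub-Gaussian increments with respect to $C\|\cdot\|_2$. We apply the tail form of Dudley's inequality \citep[Theorem 8.1.6]{vershynin} to $\cP(u)\cup\{p^0\}$. For $y\ge1$ and $u\ge\sqrt V$, it gives, with probability at least $1-2e^{-y}$,
\[
\sup_{p\in\cP(u)}\langle Z,p-p^0\rangle\le Cu\big(V^{1/12}u^{5/6}+\sqrt y\big).
\]
Use this with $u_g^2=4^gC_1(V+x)$ and $y_g=x+g+2$ for $g=0,1,\dots$. The failure probabilities sum to less than $e^{-x}$. For a large constant $C_1$, each right side is at most $u_g^2/16$.

Given $\theta$, take the least $g$ with $U(\theta)\le u_g$. Then $u_g^2\le4U(\theta)^2+u_0^2$, so $\langle Z,p_\theta-p^0\rangle\le U(\theta)^2/4+u_0^2/16$. Substitution in \eqref{eq:concave} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The logit array of every spline parameter belongs to $\cM(z,Q)$, where $z$ is the partition into singletons. Lemma~\ref{lem:entropy} therefore gives \eqref{eq:dudley} with $\Pi=0$ and $V=R\log(eR)MD$, and Lemma~\ref{lem:likelihood} gives \eqref{eq:uniform}.

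If $\cL_\lambda(\hat\theta)\ge\cL_\lambda(\theta^0)$, the left side of \eqref{eq:uniform} at $\hat\theta$ is at least $-P_\lambda(\theta^0)$. Moreover, $\hat\eta_{jk}-\eta^0_{jk}\in\cS$, so \eqref{eq:link} and \eqref{eq:spline} give $\ell(p_{\hat\theta},p^0)\le C\|p_{\hat\theta}-p^0\|_2^2/N$. This proves \eqref{eq:general}.
\end{proof}

\begin{remark}
The proof of \eqref{eq:uniform} also applies to a single network, with $n=m=D=1$. Thus, for fixed $R$, all logit matrices of rank at most $R$ that are at least as likely as the truth estimate the probabilities with mean squared error $O_p(1/M)$. These matrices need not form a bounded set. If $R$ exceeds the true rank, a spare coordinate can send the logits of one row to $\pm\infty$ while increasing the likelihood.

The VC property alone cannot give Lemma~\ref{lem:entropy}. For any map $\pi$ of $\{1,\dots,M\}$ into itself, the logits $y\{1/2-(k-\pi(j))^2\}$ have rank at most three, and their probabilities tend to $1\{k=\pi(j)\}$ as $y\to\infty$. Near the zero probability matrix, the local entropy is therefore at least of order $M\log M$. Lemma~\ref{lem:envelope} rules out this behavior near a bounded truth.
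\end{remark}

We now use smoothness and clustering. From here on, constants may also depend on $R$ and $K$. They never depend on $n$, $M$, $L$ or $\delta$.

\begin{theorem}
\label{thm:rate}
Assume (C2) and (C3), with $Q=\lfloor(n-1)/m\rfloor$. Let $\theta^0\in\Theta(s,\delta)$, where $1\le s<m$ and $\delta$ is any profile.
\begin{itemize}
\item[(a)] Fix $L\le M$ and $x>0$, and let $\lambda$ satisfy \eqref{eq:tuning}. With probability at least $1-2e^{-x}$, every global maximizer $\hat\theta$ of $\cL_\lambda$ satisfies
\[
\ell(p_{\hat\theta},p^0)\le C(\delta_L^2+\rho_{L,s}+x/N).
\]
\item[(b)] There is a constant $C_0$, depending only on $K,\kappa,m,R$, such that any maximizer of \eqref{eq:select} satisfies
\[
\mathbb E\,\ell(p_{\hat\theta},p^0)\le C\,r(s,\delta).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $\rho=\rho_{L,s}$ and $V=N\rho$. The definition of $\rho$ gives
\begin{equation}
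\rho\le3,\qquad M\log(eL)\le V,\qquad L\rho^{-1/(2s)}\le V .
\label{eq:V}
\end{equation}

\emph{Step 1: entropy of the penalized sets.} We verify \eqref{eq:dudley} with $\Pi=P_\lambda$. Let $u=\tau\sqrt V$ with $\tau\ge1$, and suppose that $U(\theta)\le u$. By \eqref{eq:tuning},
\[
\sum_k|\beta_k|^2\le\tau^2M,\qquad\sum_j\|\alpha_j^{(s)}\|_{\cF}^2\le\tau^2M,\qquad\cK_L(\alpha)\le\frac{u^2}{nM}\Big(\frac LM\Big)^3 .
\]
We use two approximations of $\theta$.

The first replaces each $\alpha_j$ by its group mean in an optimal $K$-means partition. This does not increase the total roughness. By \eqref{eq:spline}, it moves the logit array by a squared distance of at most $Cn\cK_L(\alpha)\sum_k|\beta_k|^2$. The distance is thus at most $\epsilon_0u/4$, where $\epsilon_0=C_2\tau(L/M)^{3/2}$ for a constant $C_2$.

The second replaces each trajectory by a piecewise polynomial on $q$ equal intervals. On an interval $I$, the Taylor polynomial of $f$ of degree $s-1$ has squared uniform error at most $q^{1-2s}\int_I|f^{(s)}|^2$. If $q<n$, each interval contains at most $2n/q$ observation times, so the logit array moves by a squared distance of at most
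\[
2nq^{-2s}\tau^4M^2=2u^2\tau^2q^{-2s}/\rho .
\]
If $q\ge n$, each interval contains at most one observation time, and piecewise constants reproduce the array exactly. For $0<\epsilon\le1$, take $q=\lceil\{6\tau/(\epsilon\sqrt\rho)\}^{1/s}\rceil$. The distance is then at most $\epsilon u/4$, and \eqref{eq:V} gives $Lq\le CV\tau/\epsilon$.

For $\epsilon\ge\epsilon_0$, apply both approximations. The resulting array lies in $\cM(z,q)$ for one of at most $L^M$ partitions $z$ into at most $L$ groups. For $\epsilon<\epsilon_0$, apply only the second and use the partition into singletons. In either case, the new probability array is within $\epsilon u/2$ of $p_\theta$ and within $2u$ of $p^0$. Covering these new arrays to accuracy $\epsilon u/2$ by Lemma~\ref{lem:entropy}, and using \eqref{eq:V}, we obtain
\[
\log\cN(\epsilon u,\cP(u))\le CV\,\frac\tau\epsilon\,\log\frac e\epsilon\,\Big(1+\frac ML1\{\epsilon<\epsilon_0\}\Big).
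\]
For $0<a\le1$ we have $\int_0^a\{\epsilon^{-1}\log(e/\epsilon)\}^{1/2}d\epsilon\le Ca^{1/3}$. The integral in \eqref{eq:dudley} is therefore at most
\[
C\sqrt{V\tau}\,\big(1+\sqrt{M/L}\,\epsilon_0^{1/3}\big)\le C\sqrt V\tau^{5/6}.
\]
By Lemma~\ref{lem:likelihood}, with probability at least $1-e^{-x}$, all spline parameters satisfy
\begin{equation}
\cL_{\lambda(L,s)}(\theta)-\cL(\theta^0)\le-\tfrac14\|p_\theta-p^0\|_2^2+C(N\rho_{L,s}+x).
\label{eq:upper}
\end{equation}
The only property of $\theta^0$ used so far is (C1). Thus \eqref{eq:upper} holds for each pair $(L,s)$, whatever the true smoothness is.

\emph{Step 2: a comparison point.} For every $f\in H^s$ there is $\tilde f\in\cS$ with $\|f-\tilde f\|_{\cF}\le CQ^{-s}\|f^{(s)}\|_{\cF}$ and $\|\tilde f^{(s)}\|_{\cF}\le C\|f^{(s)}\|_{\cF}$ \citep[Section 6.4]{schumaker}. Take a partition attaining $\cK_L(\alpha^0)$. Let $\alpha_j^*$ be this spline approximation of the mean trajectory of the group of $j$, and put $\theta^*=(\alpha^*,\beta^0)$.

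Group means inherit the norm bound in \eqref{eq:class}. Also $\cK_L(\alpha^*)=0$ and $\cK_{L_{\rm in}}(\beta^0)\le M$. Hence $P_\lambda(\theta^*)\le CN\rho$. The Sobolev inequality, rescaled to the intervals $[(i-1)/n,i/n]\ni t_i$, gives
\[
\frac1n\sum_if(t_i)^2\le C\big(\|f\|_{\cF}^2+n^{-2s}\|f^{(s)}\|_{\cF}^2\big).
\]
Apply this to the coordinates of $\alpha_j^*-\alpha_j^0$. Since $Q\ge cn$,
\begin{equation}
\frac1{M^2}\sum_{j,k}\|\eta^*_{jk}-\eta^0_{jk}\|_{\cF}^2+\frac1N\|\eta^*-\eta^0\|_2^2\le C(\delta_L^2+n^{-2s}).
\label{eq:approx}
\end{equation}
Because $\sigma'\le1/4$,
\[
\cL(\theta^*)-\cL(\theta^0)\ge\langle A-p^0,\eta^*-\eta^0\rangle-\tfrac18\|\eta^*-\eta^0\|_2^2 .
\]
By (C2) and Markov's inequality, the inner product is at least $-\kappa\|\eta^*-\eta^0\|_2^2-x$ with probability at least $1-e^{-x}$. On that event,
\begin{equation}
\cL_{\lambda(L,s)}(\theta^*)-\cL(\theta^0)\ge-CN(\delta_L^2+\rho_{L,s})-x .
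\label{eq:lower}
\end{equation}

\emph{Step 3: part (a).} A maximizer has $\cL_\lambda(\hat\theta)\ge\cL_\lambda(\theta^*)$. Thus \eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}
\|p_{\hat\theta}-p^0\|_2^2\le CN(\delta_L^2+\rho_{L,s})+Cx .
\label{eq:discrete}
\end{equation}
At all times, $|p_{\hat\theta}-p^0|\le[\hat\eta-\eta^*]+|\eta^*-\eta^0|$. The entries of $\hat\eta-\eta^*$ are splines, so by \eqref{eq:spline} and \eqref{eq:link},
\[
\frac1{M^2}\sum_{j,k}\int_0^1[\hat\eta_{jk}-\eta^*_{jk}]^2\le\frac CN\|[\hat\eta-\eta^*]\|_2^2\le\frac CN\big(\|p_{\hat\theta}-p^0\|_2^2+\|\eta^*-\eta^0\|_2^2\big).
\]
Together with \eqref{eq:approx} and \eqref{eq:discrete}, this proves (a).

\emph{Step 4: part (b).} Apply \eqref{eq:upper} to all candidate pairs, with $x+\log(mM)$ in place of $x$. For every pair, $\log(mM)\le CN\rho_{L,s}$. Hence, for $C_0$ large enough and with probability at least $1-e^{-x}$, the maximum of \eqref{eq:select} is at most
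\[
\cL(\theta^0)-\tfrac14\|p_{\hat\theta}-p^0\|_2^2+Cx .
\]
Bound the same maximum from below by \eqref{eq:lower}, using the true $s$ and an $L$ attaining $r(s,\delta)$. This gives \eqref{eq:discrete} for that pair. As in Step 3, $\ell(p_{\hat\theta},p^0)\le C\{r(s,\delta)+x/N\}$ with probability at least $1-2e^{-x}$. Integrate over $x$ and use $r(s,\delta)\ge1/N$.
\end{proof}

The next theorem shows that the bound cannot be improved for any profile. Its proof uses the Assouad, Fano and Varshamov--Gilbert lemmas in their standard forms \citep[Chapter 2]{tsybakov}.

\begin{theorem}
\label{thm:lower}
Suppose that the links are independent. For all $n,M\ge2$ and every profile $\delta$,
\[
\inf_{\hat p}\sup_{\theta^0\in\Theta(s,\delta)}\mathbb E\,\ell(\hat p,p^0)\ge c\,r(s,\delta),
\]
where the infimum is over all estimators and $c>0$ depends only on $s$ and $K$.
\end{theorem}

\begin{proof}
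Let $L$ be the least index with $\delta_L^2\le\rho_{L,s}$. Then $r(s,\delta)\le2\rho_{L,s}$. For $l<L$,
\[
\delta_l^2\ge\delta_{L-1}^2>\rho_{L-1,s}\ge\rho_{L,s}/2 .
\]
Consequently, all dispersion constraints in \eqref{eq:class} hold if there are at most $L$ distinct trajectories, each with squared norm at most $\rho_{L,s}/2$. They also hold if all trajectories coincide. It suffices to bound the risk from below by a multiple of each of the three terms of $\rho_{L,s}$.

Fix a nonzero smooth function $\psi$ supported in $(0,1)$, with $0\le\psi\le1$. For $w\in\{-1,1\}^q$, put
\[
f_w(t)=a\sum_{h=1}^qw_h\psi(qt-h+1).
\]
Then $|f_w|\le a$ and $\|f_w^{(s)}\|_{\cF}\le Caq^s$. Each sign in which $w$ and $w'$ differ contributes $4a^2\|\psi\|_{\cF}^2/q$ to $\|f_w-f_{w'}\|_{\cF}^2$.

Let $e_1$ be the first coordinate vector. Unless stated otherwise, $\beta_k=e_1$ and each $\alpha_j$ is some $f_we_1$. Below, $c_1$ is a small constant. All logits will lie in $[-1,1]$, so distances between probabilities are comparable to distances between logits. The Kullback--Leibler divergence between Bernoulli laws with logits $y$ and $y'$ is at most $(y-y')^2/8$.

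\emph{The term $n^{-2s}$.} Take $q=n-1$ and $a^2=c_1n^{-2s}$, and fix $w$. Give all nodes the trajectory $f_we_1$, or give all nodes $-f_we_1$. Both vanish at every observation time, so the two laws coincide. The risk is at least $ca^2$.

\emph{The term $(L/N)^{2s/(2s+1)}$.} Take $q=\lceil(N/L)^{1/(2s+1)}\rceil$. If $q>n$, this term is smaller than $n^{-2s}$ and there is nothing to prove. Otherwise let $a^2=c_1(L/N)^{2s/(2s+1)}$, so that $aq^s\le2^s\sqrt{c_1}$. Fix $L$ groups with sizes between $M/(2L)$ and $2M/L$, and give each its own word $w$. Changing one of the $Lq$ signs produces a divergence of at most $2Na^2/(Lq)\le2c_1$ and a loss of at least $ca^2/(Lq)$. Assouad's lemma gives a risk of at least $ca^2$.

\emph{The term $\log(eL)/(nM)$.} If $L\le2$, take $\alpha_j\equiv Ke_1$ and $\beta_k=\pm ae_1/K$, with $a^2=c_1/(nM)$. Changing one of the $M$ signs produces a divergence of at most $c_1/2$. Assouad's lemma again gives $ca^2$.

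If $L\ge3$, take $q=\lceil8\log_2L\rceil$ and $a^2=c_1\log L/(nM)$. Since $L\le M$, we have $aq^s\le C\sqrt{c_1}$. Choose $L$ words at pairwise Hamming distance at least $q/8$, and assign one to each node independently and uniformly. The laws of the outgoing links of a node under any two words have divergence at most $(c_1/2)\log L$. The other links are independent of these links and of the node's word. By Fano's inequality, any rule misidentifies the word with probability at least $1-c_1/2-\log2/\log3>0$. The corresponding trajectories are at squared distance at least $ca^2$ from one another. Averaging over nodes gives a Bayes risk of at least $ca^2$.
\end{proof}

\begin{remark}
Let $s=2$ and $M=n$. The minimax risk is of order $n^{-8/5}$ without community structure. It is of order $n^{-2}$ with a bounded number of exact communities. For $\delta_L\asymp1/L$, $L<M$, it is of order $n^{-12/7}$. This last profile includes trajectories lying on a curve of bounded length in the function space. The single estimator \eqref{eq:select} attains all three rates.
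\end{remark}

We finally turn to the embeddings. The logits are unchanged when the $\alpha_j$ are multiplied by an invertible matrix and the $\beta_k$ by its inverse transpose, so a linear alignment is needed. This is the only place where an eigenvalue condition is used.

\begin{corollary}
\label{cor:embedding}
Assume (C1)--(C3), $\max_k|\beta_k^0|\le1$ and $M^{-1}\sum_k\beta_k^0\beta_k^{0\top}\succeq c_\beta I$ for a fixed $c_\beta>0$.
\begin{itemize}
\item[(a)] For every spline parameter $\hat\theta$ there is an $R\times R$ matrix $G$ such that
\[
\frac1M\sum_j\int_0^1\min\{|G\hat\alpha_j(t)-\alpha_j^0(t)|^2,1\}\,dt\le C\,\ell(p_{\hat\theta},p^0),
\]
where $C$ also depends on $c_\beta$. Thus Theorems~\ref{thm:general} and~\ref{thm:rate} also bound this embedding error.
\item[(b)] Let $R$ and $D$ be fixed, and let $\theta^0$ be a spline parameter with $\max_j\|\alpha_j^0\|_{\cF}\le K$. Let $\bar\lambda$ be the largest of the five tuning parameters, and suppose that $M(1+\bar\lambda)=o(n)$. Then every global maximizer of $\cL_\lambda$ satisfies
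\[
\Big(\sum_{j=1}^M\|G\hat\alpha_j-\alpha_j^0\|_{\cF}^2\Big)^{1/2}=O_p\Big(n^{-1/2}+\frac{\bar\lambda}{n\sqrt M}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) Put $\Delta=\hat\eta-\eta^0$ and $b_k=M^{-1}\sum_j\int_0^1[\Delta_{jk}]^2$. By \eqref{eq:link}, the average $\bar b$ of the $b_k$ is at most $C\ell(p_{\hat\theta},p^0)$. The set $S=\{k:b_k\le2\bar b/c_\beta\}$ omits at most $c_\beta M/2$ indices. Hence $\Sigma=\sum_{k\in S}\beta_k^0\beta_k^{0\top}\succeq(c_\beta M/2)I$. With $G=\Sigma^{-1}\sum_{k\in S}\beta_k^0\hat\beta_k^\top$,
\begin{equation}
|G\hat\alpha_j(t)-\alpha_j^0(t)|=\Big|\Sigma^{-1}\sum_{k\in S}\beta_k^0\Delta_{jk}(t)\Big|\le\frac2{c_\beta}\max_{k\in S}|\Delta_{jk}(t)| .
\label{eq:align}
\end{equation}
Let $T\subset S$ index the first layer of the vectors $(\hat\beta_k,\beta_k^0)\in\mathbb R^{2R}$, $k\in S$. The last maximum is at most $\sum_{k\in T}|\Delta_{jk}(t)|$ for all $j$ and $t$. Truncating, squaring, integrating and averaging bounds the left side in (a) by $C\sum_{k\in T}b_k\le C\bar b$.

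(b) Put $v=\|p_{\hat\theta}-p^0\|_2$. Since $P_\lambda(\theta^0)=O(M\bar\lambda)$, inequality \eqref{eq:uniform} gives $v^2=o_p(n)$. By \eqref{eq:link} and \eqref{eq:spline}, we have $\sup_{j,k,t}|\Delta_{jk}(t)|<1$ with probability tending to one. On that event, $\sum_{j,k}\|\Delta_{jk}\|_{\cF}^2\le Cv^2/n$.

In an orthonormal basis of $\cS$, let $\Gamma$ be the $MD\times R$ coefficient matrix of $\alpha$. Let $Y$ have rows $\beta_k^\top$, and put $H=\Gamma Y^\top$. For fixed outgoing and receiving partitions, the penalty has the form $\operatorname{tr}(\Gamma^\top W\Gamma)+\operatorname{tr}(Y^\top W'Y)$. Here $W$ and $W'$ are positive semidefinite, with operator norm $O(\bar\lambda)$. The infimum of $P_\lambda$ over the factorizations of $H$ is therefore
\[
g(H)=2\min_{\text{partitions}}\|W^{1/2}HW'^{1/2}\|_*,
\]
where $\|\cdot\|_*$ is the nuclear norm. For positive definite $W$ and $W'$ this is the usual factorization formula for that norm. The general case follows by adding $\epsilon I$ and letting $\epsilon\downarrow0$.

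The matrix $\hat H-H^0$ has rank at most $2R$ and squared Frobenius norm $\sum_{j,k}\|\Delta_{jk}\|_{\cF}^2$. Thus $|g(\hat H)-g(H^0)|=O(\bar\lambda v/\sqrt n)$. Global maximality gives $\cL(\hat\theta)-\cL(\theta^0)\ge g(\hat H)-g(H^0)$. A second use of \eqref{eq:uniform} yields $v=O_p(\sqrt M+\bar\lambda/\sqrt n)$. By \eqref{eq:align}, the truncation in (a) now changes the error by at most a constant factor. The sum in (b) is therefore at most $CMv^2/N$, as required.
\end{proof}

\begin{remark}
For a fixed basis, $\|\cdot\|_{\cF}$ is equivalent to the Euclidean norm of the spline coefficients. Part (b) is thus the counterpart of the theorem of \citet{wcp} with unknown receiving vectors. If the tuning parameters tend to zero, or merely satisfy $\bar\lambda=O(\sqrt{nM})$, the bias term can be dropped from (b). The root mean squared error per node is then $O_p((nM)^{-1/2})$.
\end{remark}

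\section{Conclusions and Discussion}
\label{sec:discussion}

We have shown that the penalized likelihood of \citet{wcp}, maximized without constraints, attains the minimax risk \eqref{eq:intro} for every dispersion profile. The optimal tuning keeps the clustering penalty large, so that similar nodes share their data. The proof works on the probability scale, where the likelihood is strongly concave everywhere, and Lemma~\ref{lem:envelope} controls the size of the model on that scale.

The results are statistical. They extend to approximate maximizers, since a shortfall of $\epsilon$ in the objective adds $C\epsilon/N$ to the bounds of Theorems~\ref{thm:general} and~\ref{thm:rate}. We do not prove that alternating gradient and $K$-means updates reach such a point. We have also assumed equally spaced observation times and bounded true logits, and the minimax statement treats $R$ as fixed. Further work could address sparse networks and decide whether the factor $\log(eR)$ in Theorem~\ref{thm:general} is needed.

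\end{document}
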